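\documentclass[aps,reprint,pre,nofootinbib]{revtex4-1}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Nb}{\overline{\mathcal{N}}}
\newcommand{\Nt}{\widetilde{\mathcal{N}}}
\newcommand{\Ft}{\widetilde{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Long-range level correlations and Berry saturation in interacting Ising systems with random couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine the long-range level statistics of a single sample of an interacting Ising Hamiltonian with $L$ spins and $N=2^L$ levels. The terms commute, there are polynomially many of them, they include a field on every spin, and their couplings are independent Gaussians of comparable variances. We prove that, up to powers of $L$, the number variance is given by an $L^1+L^2$ norm of one exponential sum $F$, and the smallest possible error of a smooth unfolding is $\|F\|_1$. For interactions of bounded degree, such as the Edwards--Anderson model in a random field in any dimension, we prove more. Level fluctuations are Brownian up to a sharp range, fixed by the entropy of $|F|^2$, and sub-Poissonian beyond it. They eventually saturate at a size below $N^{1/2-c}$. At a typical energy, the normalized fluctuating part of the counting function has a Cauchy limit law.
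\end{abstract}

\maketitle

\section{Introduction}

The levels of a generic integrable system are expected to look locally like a Poisson process \cite{BT}. When there is a classical limit, Berry showed that the resemblance has a finite range: the number variance grows linearly up to a scale set by the shortest periodic orbit, and then saturates \cite{Berry}. Many-body systems without a classical limit have no comparable theory. They lack a Weyl formula for the smooth part of the counting function, and they have no periodic orbits to describe the remainder.

Corps and Rela\~no \cite{CR} examined this situation through the $\delta_n$ statistic \cite{Relano}. They observed that unfolding a finite spectrum correlates its spacings. They modelled the effect by independent spacings rescaled to have a fixed sum, which gives $\delta_n$ the covariance of a Brownian bridge of size $\sqrt N$. They also raised the possibility of a many-body version of Berry's saturation, but set it aside for want of periodic orbits. Two questions remain. How accurately can a many-body spectrum be unfolded? And over how many levels does a single spectrum really behave like a sequence of independent spacings?

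Rigorous work on interacting systems has mostly concerned a bounded number of spacings. Poisson statistics on that scale were conjectured by Bauke and Mertens \cite{BM}. They were proved for number partitioning \cite{BCMN}, for classes of spin glasses that include short-range ones \cite{BK}, and for the quantum sun model \cite{DRH}. For mean-field spin glasses, the leading term of the density of states is known on exponentially small scales \cite{MF}. Without interactions, saturation of the averaged number variance was found for two particles \cite{PP}, and the typical form factor of free fermions is far below its average \cite{MMF}. We know of no earlier determination of the Poissonian range, or of the remainder, for a short-range spin glass.

Here we answer both questions for Ising Hamiltonians with random fields and random interactions of bounded degree. The role of periodic orbits is played by rare partial recurrences of $\mathrm{Tr}\,e^{itH}$ at exponentially long times. The main difficulty is that this trace is the partition function of an interacting spin glass at imaginary temperature, and does not factorize.

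Several ideas come from other settings. The failure of a central limit theorem through rare large terms is familiar from the random energy model \cite{BKL}, and $L^1+L^2$ norms describe sums of independent variables \cite{JS}. Cauchy laws for discrepancies were found by Kesten \cite{Kesten}, and were derived from a Poisson process of resonances by Dolgopyat and Fayad \cite{DF}. Our concentration argument adapts the Chebyshev method of Eldar and Harrow \cite{EH}.

Section \ref{sec:def} fixes the unfolding and the statistics. Section \ref{sec:model} introduces the models and gives the number variance. Section \ref{sec:brown} locates the end of Brownian behavior, and Sec.~\ref{sec:sat} treats saturation. Sections \ref{sec:disc} and \ref{sec:conc} discuss the scope of the results. The longer proofs are in the Appendices.

\section{Unfolding and number variance}\label{sec:def}

Let $E_1<\dots<E_N$ be the levels, $\Nc(E)$ the number of levels not exceeding $E$, and $Z(t)=\sum_n e^{itE_n}$. Fix a smooth even function $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. We define the smooth part by $\Nb(-\infty)=0$ and
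\begin{equation}
\Nb'(E)=\frac1{2\pi}\int\chi(t/L)Z(t)e^{-iEt}\,\dd t .
\end{equation}
Each sample is thus unfolded separately, with energy resolution $1/L$. Away from the levels, the fluctuating part $\Nt=\Nc-\Nb$ is
\begin{equation}\label{trace}
\Nt(E)=-\frac1\pi\,\mathrm{Im}\int_0^\infty[1-\chi(t/L)]Z(t)e^{-iEt}\,\frac{\dd t}{t}.
\end{equation}
With unfolded levels $\varepsilon_n=\Nb(E_n)$, the $\delta_n$ statistic is
\begin{equation}\label{delta}
\delta_n=\varepsilon_{n+1}-\varepsilon_1-n=\Nt(E_1)-\Nt(E_{n+1}).
\end{equation}

The number variance of one sample, for windows of width $w$ and integrated over their position, is
\begin{equation}\label{sigma}
\begin{split}
\Sigma^2(w)&:=\int[\Nt(E+w)-\Nt(E)]^2\,\dd E\\
&=\frac4\pi\int_0^\infty[1-\chi(t/L)]^2|Z(t)|^2\frac{\sin^2(wt/2)}{t^2}\,\dd t .
\end{split}
\end{equation}
Its Poissonian value is $Nw$.

\section{A class of interacting spin systems}\label{sec:model}

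\subsection{The model}

Let $\mathcal A$ be a family of $M\le L^{C_0}$ distinct nonempty subsets of $\{1,\dots,L\}$ that contains all singletons. We consider
\begin{equation}\label{H}
H=\sum_{A\in\mathcal A}h_A\prod_{i\in A}\hat\sigma^z_i .
\end{equation}
The $h_A$ are independent centered Gaussians with standard deviations $\lambda_A\in[1,\lambda]$, and $v=\sum_A\lambda_A^2$. The levels are $E_\sigma=\sum_Ah_A\sigma_A$, where $\sigma\in\{\pm1\}^L$ and $\sigma_A=\prod_{i\in A}\sigma_i$. They are almost surely distinct.

We call the model \textit{sparse} if every $A$ has at most $\Delta$ elements and every spin belongs to at most $\Delta$ sets. Examples are the Edwards--Anderson model in a random field on any graph of bounded degree, and the l-bit Hamiltonian of many-body localization \cite{lbit} truncated at a fixed range.

The parameters $C_0$, $\lambda$ and $\Delta$ stay fixed, and $L$ is large. ``With high probability'' means with probability tending to one as $L\to\infty$. Positive constants $c,C$ may depend on fixed parameters, but not on $L$ or $w$.

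Let $\T=(\mathbb R/2\pi\mathbb Z)^{\mathcal A}$, with normalized Haar measure $\dd\theta$. We write $|\mathcal X|$ for the measure of a set and $\|\cdot\|_p$ for the $L^p$ norms. The central object is
\begin{equation}
F(\theta)=\sum_\sigma\exp\Big(i\sum_A\theta_A\sigma_A\Big).
\end{equation}
It depends only on $\mathcal A$, and satisfies $Z(t)=F(th)$, $\|F\|_2^2=N$ and $\|F\|_1\ge1$. For $p=1,2$, let $P_p$ be the probability measure proportional to $|F|^p\dd\theta$.

\subsection{Number variance and optimal unfolding}

Define
\begin{equation}
K(w)=\inf_{F=F_1+F_2}\big(\|F_1\|_1+\sqrt w\,\|F_2\|_2\big).
\end{equation}

\textbf{Theorem 1.} Consider any model \eqref{H}, sparse or not.

(a) Let $w=w_L$ satisfy $1/N\le w\le1/L$. With high probability,
\begin{equation}
L^{-C}K(w)\le\Sigma(w)\le L^{C}K(w).
\end{equation}

(b) With high probability, $\sup_E|\Nt(E)|\le L^C\|F\|_1$.

(c) Fix $k\ge1$ and let $\mathcal I=[-2LM,2LM]$. With high probability, every smooth function $G$ with $|G^{(j)}|\le NL^{kj}$ on $\mathcal I$ for $1\le j\le L+1$ satisfies
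\begin{equation}
\sup_{\mathcal I}|\Nc-G|\ge L^{-C}\|F\|_1 .
\end{equation}

\textit{Proof.} See Appendix \ref{app:1}.

In (c), $G$ may depend on the sample. The statement covers $\Nb$ itself. By Markov's inequality for derivatives, it also covers polynomial fits whose degree is bounded by a power of $L$. Hence $\|F\|_1$ is the true size of the remainder, whichever smooth unfolding is used.

As a first example, let $\mathcal A$ contain all pairs, as in the Sherrington--Kirkpatrick model. Then $\sigma^1_A+\sigma^2_A=\sigma^3_A+\sigma^4_A$ for all $A$ forces $\{\sigma^1,\sigma^2\}=\{\sigma^3,\sigma^4\}$. Thus $\|F\|_4^4\le2N^2$ (compare Ref.~\cite{BMS}), and H\"older's inequality gives $\|F\|_1\ge\sqrt{N/2}$. So $\sqrt{Nw/2}\le K(w)\le\sqrt{Nw}$, and the number variance is Poissonian, up to powers of $L$, throughout the range of Theorem 1. Sparse models behave differently.

\section{Breakdown of Brownian behavior}\label{sec:brown}

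The relevant quantity is the entropy
\begin{equation}
S=\int\frac{|F|^2}{N}\ln\frac{|F|^2}{N}\,\dd\theta .
\end{equation}
A typical energy is $E=\sqrt v\,U$, with $U$ a standard Gaussian variable independent of $h$. Put $\ell=Nw/\sqrt{2\pi v}$. A Gaussian density of states assigns $\ell e^{-U^2/2}$ levels to a window of width $w$ at this energy.

\textbf{Theorem 2.} For a sparse model,
\begin{equation}\label{Sbounds}
cL\le S\le(1-\ln2)L .
\end{equation}
Moreover, the following holds for each fixed $\epsilon>0$.

(a) If $e^{S+\epsilon L}\le1/w\le Ne^{-\epsilon L}$, then $\Sigma^2(w)/Nw\to1$ in probability, and
\begin{equation}\label{BM}
\frac{\Nt(E+sw)-\Nt(E)}{\sqrt\ell}\ \Longrightarrow\ e^{-U^2/4}\,\mathbf B(s),
\end{equation}
where $\mathbf B$ is a standard Brownian motion independent of $U$. The convergence holds for a single sample: the finite-dimensional distributions over $U$, at fixed $h$, converge in probability.

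(b) If $L\le1/w\le e^{S-\epsilon L}$, then $\Sigma^2(w)\le e^{-c\sqrt L}Nw$ with high probability.

The Poissonian range therefore consists of $Ne^{-S+o(L)}$ levels. The transition is sharp because of the following equipartition property.

\textbf{Lemma 1.} For a sparse model and fixed $\epsilon>0$,
\begin{equation}
P_2\big(\,|\ln(|F|^2/N)-S|>\epsilon L\big)\le e^{-c\sqrt L}.
\end{equation}

\textit{Proof.} Let $d_H(\theta,\theta')$ be the number of coordinates in which $\theta$ and $\theta'$ differ. We first show that $P_2$ concentrates in this distance.

For each $A$, consider the projector of $L^2(\T)$ onto the frequencies $n$ with $n_i=\pm1$ for $i\in A$ and $n_A=\prod_{i\in A}n_i$. For each $i$, consider the projector onto functions invariant under the \textit{flip} that sends $\theta_A\to-\theta_A$ for all $A\ni i$. These $M+L$ projectors commute, each acts on at most $\Delta+1$ variables, and their common range is spanned by $F$. The sum $\mathcal H$ of their complements has kernel $\mathbb CF$, and its remaining spectrum lies in $[1,2M]$.

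A rescaled Chebyshev polynomial $q$ of degree $k$ has $q(0)=1$ and $|q|\le2e^{-ck/\sqrt M}$ on $[1,2M]$. If two closed sets $\mathcal X,\mathcal Y$ are at distance greater than $(\Delta+1)k$, then $\one_{\mathcal X}q(\mathcal H)\one_{\mathcal Y}=0$. Comparing $q(\mathcal H)$ with the projector onto $F$ gives
\begin{equation}\label{iso}
\sqrt{P_2(\mathcal X)P_2(\mathcal Y)}\le2e^{-ck/\sqrt M}.
\end{equation}

The function $\ln|F|$ is not Lipschitz, so we introduce the majorant
\[
F^\sharp(\theta)=\sup_{\theta'}e^{-Rd_H(\theta,\theta')}|F(\theta')| .
\]
Its logarithm is $R$-Lipschitz for $d_H$. Since $M\le\Delta L$, Eq.~\eqref{iso} shows that $\ln F^\sharp$ is within $\delta L$ of its median, except with probability $e^{-c\sqrt L}$.

As a function of any $j$ variables, $F$ has at most $2^j$ frequencies. The supremum of $|F|^2$ over these variables is therefore at most $2^j$ times its mean. Summing over sets of variables yields $\|F^\sharp\|_2^2\le(1+2e^{-2R})^MN$. For $R=R(\delta)$ large,
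\[
P_2(F^\sharp>e^{\delta L}|F|)\le e^{-2\delta L}\|F^\sharp\|_2^2/N\le e^{-\delta L}.
\]
Hence $\ln(|F|^2/N)$ is within $4\delta L$ of a constant, except with probability $e^{-c\sqrt L}$. This variable is at most $L\ln2$, and is below $-y$ with probability at most $e^{-y}$. So its mean $S$ is within $5\delta L$ of the same constant. Take $\delta=\epsilon/9$. $\hfill\blacksquare$

\textit{Proof of Theorem 2.} Part (a) is proved in Appendix \ref{app:2}. For (b), split $F$ at the height $z=\sqrt N e^{S/2-\epsilon L/4}$. The part above $z$ has $L^1$ norm at most $N/z\le\sqrt{Nw}\,e^{-\epsilon L/4}$. By Lemma 1, the part below $z$ has $L^2$ norm at most $\sqrt N e^{-c\sqrt L}$. Theorem 1(a) now gives (b).

For the upper bound in Eq.~\eqref{Sbounds}, fix all $\theta_A$ with $|A|>1$. Then $|F|^2/N$ is a probability density in the $L$ field variables. Each of its one-variable conditional densities has the form $1+b\cos(2\theta-\phi)$ with $0\le b\le1$. By convexity, the entropy of such a density is at most its value $1-\ln2$ at $b=1$. Subadditivity of entropy for product measures \cite{Ledoux} gives the bound.

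Finally, Jensen's inequality gives $\|F\|_1\ge\sqrt Ne^{-S/2}$. The lower bound on $S$ then follows from Theorem 3(a) below, whose proof does not use Theorem 2. $\hfill\blacksquare$

\section{Saturation and the law of the remainder}\label{sec:sat}

Put $Q=\lceil\exp(L^{4/5})\rceil$ and define
\begin{equation}\label{adef}
a(h,E)=\int\Big|\frac1Q\int_0^QF(\theta+sh)e^{-iEs}\,\dd s\Big|\,\dd\theta .
\end{equation}
This is the $L^1$ norm of the sum $F$ after each term has been weighted by $\sin x/x$, with $x=Q(E_\sigma-E)/2$. It is thus the version of $\|F\|_1$ for an energy shell around $E$.

\textbf{Theorem 3.} Consider a sparse model.

(a) One has $\|F\|_1\le N^{1/2-c}$. If $e^{-cL}\le w\le1/L$, then $\|F\|_1/2\le K(w)\le\|F\|_1$.

(b) Let $E=\sqrt v\,U$. With high probability,
\begin{equation}
e^{-L^{3/4}}\|F\|_1\le a(h,E)\le\|F\|_1 .
\end{equation}
Under the joint law of $h$ and $U$, the ratio $\pi\Nt(E)/a(h,E)$ converges in distribution to the standard Cauchy law, with density $1/[\pi(1+x^2)]$.

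\textit{Proof.} See Appendix \ref{app:3}.

Together with Theorem 1, part (a) says that the number variance has stopped growing, up to powers of $L$, while the window is still exponentially narrow. This is the analogue of Berry's saturation.

\textbf{Corollary.} For a sparse model, with high probability
\begin{equation}
\max_n|\delta_n|\le N^{1/2-c}.
\end{equation}
The same bound holds for an unfolding function that is nondecreasing and runs from $0$ to $N$.

\textit{Proof.} Combine Eq.~\eqref{delta} with Theorems 1(b) and 3(a). For the last claim, replace $\Nb$ by its running maximum, clipped to $[0,N]$. Since $\Nc$ is monotone, this does not increase the uniform distance to $\Nc$. $\hfill\blacksquare$

Across the whole spectrum, a typical sample is thus more rigid, by a power of $N$, than the bridge of independent spacings in Ref.~\cite{CR}.

\section{Discussion}\label{sec:disc}

These effects are invisible in exact ensemble averages of two-level statistics. For $t\ge L$ one has $\E|Z(t)|^2=N(1+o(1))$, by (T1) below. So $\E\,\Sigma^2(w)\sim Nw$ whenever $wL\to0$. Beyond the range in Theorem 2, that average is carried by samples of vanishing probability.

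The quantities $S$ and $\|F\|_1$ depend on which interactions are present, but not on the $\lambda_A$. Without interactions $F=\prod_i2\cos\theta_i$, so that $S=(1-\ln2)L$ and $\|F\|_1=(4/\pi)^L$. By Eq.~\eqref{Sbounds}, sparse interactions cannot shorten the Poissonian range on the exponential scale. Nor can they extend it to the whole spectrum.

Three limitations should be stated. We do not identify the limit law of the increments between the Brownian and saturated regimes; Theorem 1 gives only their size. We use the full Hilbert space, not a sector of fixed magnetization. Finally, the terms of Eq.~\eqref{H} are commuting products of Pauli matrices, so the XXZ and Richardson--Gaudin models simulated in Ref.~\cite{CR} are not covered.

\section{Conclusions}\label{sec:conc}

For the Hamiltonians \eqref{H}, one exponential sum controls both the number variance of a typical sample and the best accuracy of unfolding, up to powers of $L$. For sparse models, its entropy marks the end of Brownian behavior and its $L^1$ norm gives the saturation level. The remainder is then dominated by a few exponentially late recurrences and obeys a Cauchy law. Saturation therefore occurs in interacting many-body systems that have no semiclassical limit.

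\appendix
\onecolumngrid

\section{Preliminary estimates}\label{app:0}

The degree of a trigonometric polynomial means its degree in each variable. We use five elementary facts.

\textit{(T1) A single time.} For $|t|\ge L$, the vector $th$ modulo $2\pi$ has density $1+O(Me^{-L^2/2})\le2$ on $\T$. This persists after adding any independent vector.

\textit{(T2) Smoothing.} Let $\xi_A$ be independent variables with density proportional to $(\sin(x/4)/x)^4$. They have finite variance, and their characteristic function vanishes outside $[-1,1]$. The laws of $h$ and $h+\xi/B$ differ by $O(M/B)$ in total variation. So for $B\ge M^2$ we may replace $h$ by $h+\xi/B$ in the theorems. After this replacement, $\E e^{iuh_A}=0$ for $|u|>B$.

\textit{(T3) Time averages.} Assume (T2). Let $G$ be a real trigonometric polynomial of degree $D$, and let $0\le\omega\le1$ be supported in $[T,CT]$, with $T>B$. Then $\int\omega(t)G(th)\,\dd t$ has mean $\int\omega\int G$ and variance $O(BD^2T\|G\|_2^2)$. Indeed, $G(th)$ and $G(t'h)$ are uncorrelated unless $|nt+n't'|\le B$ for some nonzero integers $|n|,|n'|\le D$. For fixed $t$, such $t'$ have measure $O(BD^2)$.

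\textit{(T4) A single variable.} With the other variables fixed, $F=\alpha e^{i\theta_A}+\beta e^{-i\theta_A}$. Thus $\partial_AF$ is a translate of $F$, and
\begin{equation}\label{lip}
\|F(\cdot+y)-F\|_1\le\|F\|_1\sum_A|y_A| .
\end{equation}
Also $|F|^2=p^2\cos^2(\theta_A-\phi)+q^2\sin^2(\theta_A-\phi)$ for some $p\ge q\ge0$. The identity $|z|=\frac14\int_0^{2\pi}|\mathrm{Re}(ze^{i\varphi})|\,\dd\varphi$ shows that $|F|$ is a positive mixture of translates of $|\cos\theta_A|$. Normalized to mean one, it therefore has the expansion
\begin{equation}\label{coef}
\sum_{n\in\mathbb Z}b_ne^{2in\theta_A},\qquad b_0=1,\qquad|b_n|\le\frac1{4n^2-1}\quad(n\neq0).
\end{equation}

\textit{(T5) An operator that fixes $F$.} Add $2\cos\theta/(2M+1)$ to the Fej\'er kernel of degree $2M$. The resulting even kernel has $L^1$ norm at most $1+1/M$. Its Fourier coefficients lie in $[0,1]$ and equal $1$ at $\pm1$. Let $\mathcal D$ be convolution with this kernel in every variable. Then $\mathcal DF=F$, and the range of $\mathcal D$ consists of polynomials of degree $2M$. Its norm is at most $3$ on every $L^p$, and at most $1$ on $L^2$.

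\section{Proof of Theorem 1}\label{app:1}

We use (T2) with $B=M^2$. With high probability $\max_A|h_A|\le L$. Note that $K(w)\ge\sqrt w\,\|F\|_1\ge\sqrt w$.

\textit{Upper bounds.} By (T5), we can write $F=F_1+F_2$ with polynomials of degree $2M$ and $\|F_1\|_1+\sqrt w\|F_2\|_2\le4K(w)$. By (T1), the times $t>N^2$ contribute $O(1/N)=O(K(w)^2)$ to the mean of Eq.~\eqref{sigma}. The term $F_2$ contributes $O(w\|F_2\|_2^2)$. For $Z_1(t)=F_1(th)$, bound the supremum on each unit interval by the integral of $|Z_1|+|Z_1'|$. This gives
\[
\Big(\int_L^{N^2}|Z_1|^2\frac{\dd t}{t^2}\Big)^{1/2}\le2\int_L^{N^2}\Big(|F_1|+L\sum_A|\partial_AF_1|\Big)(th)\,\frac{\dd t}t .
\]
By Bernstein's inequality $\|\partial_AF_1\|_1\le2M\|F_1\|_1$, the right side has mean at most $L^C\|F_1\|_1$. Markov's inequality gives the upper bound in (a).

Since $|\Nb'|\le CLN$, Esseen's smoothing inequality \cite{Feller} gives
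\[
\sup_E|\Nt|\le C\int_L^{N^2}|Z(t)|\frac{\dd t}t+\frac{CL}{N}.
\]
The mean of the right side is $O(L\|F\|_1)$. This proves (b).

\textit{Lower bound in (a).} Let $\mu(z)=|\{|F|\ge z\}|$, and choose $z$ to maximize
\[
\Gamma(z)=z\min\{\mu(z),\sqrt{w\mu(z)}\}.
\]
Split $F$ into $O(L)$ dyadic level sets and a remainder bounded by $1/N$. Each level set costs at most $2\Gamma(z)$ in the norm that defines $K$, so $K(w)\le CL\,\Gamma(z)$. Put $\mathcal X=\{|F|\ge z\}$ and $u=|\mathcal X|$. Maximality gives $\mu(z/2)\le4u$.

By (T4), $\mathcal X$ meets each coordinate circle in at most two arcs. If it meets the circle at all, then $|F|\ge z/2$ on more than half of that circle. Hence
\[
\|\one_{\mathcal X}(\cdot+y)-\one_{\mathcal X}\|_1\le C\mu(z/2)\sum_A|y_A|\le Cu\sum_A|y_A| .
\]
The Fej\'er mean $G_0$ of $\one_{\mathcal X}$, of degree $M^2$, therefore has $\|G_0-\one_{\mathcal X}\|_1=o(u)$. It also has $\int G_0=u$ and $\|G_0\|_2^2\le u$.

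Let $T=L^{C_1}/\min(u,w)$, with $C_1$ any sufficiently large constant. Apply (T3) to $G_0$ and (T1) to $|G_0-\one_{\mathcal X}|$. With high probability,
\begin{equation}\label{hit}
\int_T^{2T}\sin^2(wt/2)\,\one_{\mathcal X}(th)\,\dd t\ge Tu/4 .
\end{equation}
Thus $\Sigma^2(w)\ge cz^2u/T=cL^{-C_1}\Gamma(z)^2$, which proves (a).

\textit{Proof of (c).} Take $w=1/L$. By Eq.~\eqref{hit}, there is $t\ge L^{C_1}$ with
\[
|Z(t)|/t\ge z/2T\ge L^{-C}\|F\|_1 .
\]
By convolving indicator functions, choose $\varphi$ supported in $\mathcal I$, equal to $1$ on $[-LM,LM]$, with $|\varphi^{(j)}|\le(CL)^j$ for $j\le L$. The spectrum lies where $\varphi=1$, so
\[
Z(t)=\int\varphi\,e^{itE}\,\dd(\Nc-G)+\int\varphi\,G'e^{itE}\,\dd E .
\]
One integration by parts bounds the first term by $CLMt\sup_{\mathcal I}|\Nc-G|$. After $L$ integrations by parts, the second is at most $4LMNL^k[(CL+L^k)/t]^L$. This is below $1/N$ once $C_1\ge k+1$, and (c) follows. $\hfill\blacksquare$

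\section{Proof of Theorem 2(a)}\label{app:2}

Put $T=1/w$ and use (T2) with $B=M^2$. Constants may depend on the order of the moment considered.

\subsection{Truncation}

Define $\Ft=\mathcal D\big(F\,\one\{|F|^2\le Ne^{S+\epsilon L/2}\}\big)$. It has degree $2M$ and satisfies $\Ft(-\theta)=\overline{\Ft(\theta)}$. Let $f_n$ be its Fourier coefficients. With $\eta=e^{-c\sqrt L}$ we have
\begin{equation}\label{four}
\|\Ft\|_2\le\sqrt N,\qquad\|\Ft-F\|_2\le\eta\sqrt N,\qquad\|\Ft\|_\infty\le\eta\sqrt{NT},\qquad\sup_n|f_n|\le\eta\sqrt{N/T}.
\end{equation}
The first three bounds follow from (T5) and Lemma 1. For the last, note that $\Ft$ changes sign under $\theta_i\to\theta_i+\pi$, so every $n_i$ is odd when $f_n\ne0$. It is also invariant under all flips. Each nonzero coefficient is therefore repeated $N$ times, and Parseval's identity gives $|f_n|\le1\le\eta\sqrt{N/T}$.

In Eq.~\eqref{sigma}, the times with $wt\notin[\delta,1/\delta]$ contribute $O(\delta Nw)$ on average. On the remaining times we may replace $F$ by $\Ft$. Apply (T3) to $|\Ft|^2$, using $\|\Ft\|_4^4\le\eta^2N^2T$. This proves $\Sigma^2(w)/Nw\to1$.

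A linear combination $\sum_jc_j[\Nt(E+s_jw)-\Nt(E)]$ equals
\[
w\int g(wt)[1-\chi(t/L)]F(th)e^{-iEt}\,\dd t,\qquad g(x)=\sum_jc_j\frac{1-e^{-is_jx}}{2\pi ix}.
\]
Here $2\pi\int|g|^2$ is the variance of $\sum_jc_j\mathbf B(s_j)$. By Plancherel's identity and (T1), the mean square of this expression over $h$ and $U$ is at most $C\ell N^{-1}\|F\|_2^2\int|g|^2$. The same bound holds for any functions in place of $g$ and $F$. It is therefore enough to study the real variable
\[
X(E)=w\int g(wt)\Ft(th)e^{-iEt}\,\dd t,
\]
where $g$ is smooth, compactly supported away from $0$, and $g(-x)=\overline{g(x)}$.

Fix nonzero numbers $U\ne\pm U'$. We will show that the joint moments of $X(\sqrt vU)/\sqrt\ell$ and $X(\sqrt vU')/\sqrt\ell$ converge to those of independent centered Gaussians. Their variances will be $2\pi e^{-U^2/2}\int|g|^2$ and the same with $U'$. This suffices. Indeed, by dominated convergence, the $U$-average of a bounded continuous function of $X/\sqrt\ell$ then has the required limiting mean and vanishing variance over $h$.

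\subsection{Resonance spaces}

A joint moment of order $k$, with energies $E_a=\sqrt vU_a$ and $U_a\in\{U,U'\}$, is
\begin{equation}\label{mom}
T^{-k}\int\prod_{a=1}^kg(wt_a)e^{-iE_at_a}\ \E\prod_{a=1}^k\Ft(t_ah)\,\dd t .
\end{equation}
Let $V(t)\subset\mathbb R^k$ be the span of the integer vectors $n$ with $|n|_\infty\le2M$ and $|n\cdot t|\le B$. There are at most $L^C$ possible spaces $V$. Fix one, and let $r=k-\dim V$. The part of the integration region where $V(t)=V$ has volume at most $L^CT^r$. To see this, use a nonzero integer minor of the spanning vectors to solve for $\dim V$ coordinates.

Expand the product in frequencies $n^1,\dots,n^k\in\mathbb Z^{\mathcal A}$. By (T2), a term has zero expectation unless every column $(n^a_A)_{a\le k}$ lies in $V$. Retaining exactly these terms amounts to averaging $\prod_a\Ft(\theta^a)$ over a coset of $\mathbb G^{\mathcal A}$, where $\mathbb G$ is the subtorus of $(\mathbb R/2\pi\mathbb Z)^k$ with Lie algebra $V^\perp$. Let $I(V)$ be the supremum, over cosets, of the modulus of this average. The contribution of $V$ to Eq.~\eqref{mom} is at most $L^CT^{r-k}I(V)$.

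For $J\subset\{1,\dots,k\}$, let $\rho(J)$ be the dimension of the projection of $V^\perp$ onto the coordinates in $J$. This is the rank function of a matroid. We use two theorems of Edmonds \cite{Edmonds}. A matroid on $J$ has two disjoint bases if $|J\setminus J'|\ge2[\rho(J)-\rho(J')]$ for all $J'\subset J$. A matroid is the union of two bases if every subset has size at most twice its rank.

Choose $J$ to maximize $|J|-2\rho(J)$, and call the maximum $p\ge0$. By maximality, the first theorem applies to $J$. The second applies to the contracted matroid on $J^c$, whose rank function is $\rho(J\cup\cdot)-\rho(J)$. The two bases that cover $J^c$ overlap in $p'=2[r-\rho(J)]-|J^c|\ge0$ elements.

First average over the subtorus on which the coordinates in $J$ are held fixed. Only the factors in $J^c$ vary, and we expand them in Fourier series. A surviving tuple of frequencies is determined by its entries outside either of the two covering bases. These two complements are disjoint. Bound the $p'$ remaining coefficients by their supremum and apply the Cauchy--Schwarz inequality. The average is at most
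\[
(\sup_n|f_n|)^{p'}\,\|\Ft\|_2^{|J^c|-p'}.
\]

Next average the moduli of the factors in $J$. The variables $\theta^a$ indexed by an independent set of the matroid are independent and uniform. Cauchy--Schwarz over the two disjoint bases gives the bound $\|\Ft\|_\infty^p\|\Ft\|_2^{|J|-p}$. Since $p-p'=k-2r$, Eq.~\eqref{four} yields
\begin{equation}
T^{r-k}I(V)\le(N/T)^{k/2}\eta^{p+p'}.
\end{equation}
As $N/T=\ell\sqrt{2\pi v}$, the contribution of $V$ is $o(\ell^{k/2})$ unless $p=p'=0$.

\subsection{Reduction to pairings}

Suppose $p=p'=0$. Then $k=2r$, and the preceding argument bounds the average of any $k$ polynomials by the product of their $L^2$ norms. We may therefore replace $\Ft$ by $F$, at the negligible cost $k\eta N^{k/2}$. Using only the field columns, the number of surviving terms is at most $|V\cap\{\pm1\}^k|^L$.

A vector of $V$ is determined by some $r$ of its coordinates, so $|V\cap\{\pm1\}^k|\le2^r$. If the inequality is strict, the contribution is exponentially smaller than $\ell^{k/2}$. If equality holds, every coordinate is a linear form in those $r$ coordinates that takes only the values $\pm1$ on the cube. It then equals one of them up to sign.

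This divides $\{1,\dots,k\}$ into $r$ classes. A singleton class $\{a\}$ would have $\rho(\{a\})=0$, contradicting $p=0$. So all classes are pairs $\{a,b\}$, and $V$ is defined by equations $n_a=\varsigma_{ab}n_b$ with $\varsigma_{ab}=\pm1$.

Put $u_{ab}=t_a+\varsigma_{ab}t_b$. Where $V(t)=V$, we have
\[
\E\prod_aZ(t_a)=\E\prod_{\{a,b\}}Z(u_{ab}),
\]
except that the left side vanishes if some $\varsigma_{ab}=-1$ and some $|A|$ is even. The fields alone give
\begin{equation}\label{decay}
\E|Z(u)/N|^2\le\Big(\frac{1+e^{-2u^2}}2\Big)^L\le e^{-cL\min(u^2,1)}.
\end{equation}
Moreover, $Z(x/\sqrt v)/N\to e^{-x^2/2}$ in probability. Indeed, its mean has this limit. Its mean square is, up to $o(1)$, the average over $\sigma$ of $\exp[-x^2(1-v^{-1}\sum_A\lambda_A^2\sigma_A)]$. This tends to $e^{-x^2}$ because the $\sigma_A$ are orthonormal with mean zero.

We may replace the region $V(t)=V$ by the region where all $|u_{ab}|\le B$. The part removed is negligible by Eq.~\eqref{decay}, and the part added has volume at most $L^CT^{r-1}$. We may also replace $g(wt_a)$ by $g(-\varsigma_{ab}wt_b)$.

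Since $v\asymp L$, Eq.~\eqref{decay} and H\"older's inequality justify dominated convergence in the variables $\sqrt v\,u_{ab}$. Their integrals give a factor $N\sqrt{2\pi/v}\,e^{-U_a^2/2}$ per pair. The integral over $t_b$ is
\[
T\int g(-\varsigma_{ab}x)g(x)e^{-iT(E_b-\varsigma_{ab}E_a)x}\,\dd x .
\]
It equals $T\int|g|^2$ if $\varsigma_{ab}=1$ and $U_a=U_b$, and is $o(T)$ otherwise. Each pair of equal energies thus contributes $2\pi\ell e^{-U_a^2/2}\int|g|^2$. Summing over pairings gives Wick's formula, as required. $\hfill\blacksquare$

\section{Proof of Theorem 3}\label{app:3}

\subsection{A local signature of recurrences}

When the interaction phases around a spin are nearly zero, that spin decouples. We use such spins to recognize points that are typical for $P_1$.

The \textit{patch} of a spin $i$ consists of the variables $\theta_A$ with $A\ni i$, together with the field variables of all spins that interact with $i$. Choose a set $\Lambda$ of at least $cL$ spins with disjoint patches. Let $0\le\omega\le1$ be a fixed nonzero smooth function on the circle, supported in a small arc $[-\zeta,\zeta]$. Define
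\begin{equation}
\Psi(\theta)=\sum_{i\in\Lambda}\psi_i(\theta),\qquad\psi_i(\theta)=\Big(\cos2\theta_i-\frac15\Big)\prod_{A\ni i,\ |A|>1}\omega(\theta_A).
\end{equation}

\textbf{Lemma 2.} If $\zeta$ is small enough, there are $\kappa,c>0$ such that $P_1(\Psi<2\kappa L)\le e^{-cL}$ and $|\{\Psi\ge\kappa L\}|\le e^{-cL}$.

\textit{Proof.} Fix all variables outside the patch of $i$. If the interaction phases at $i$ vanish, then $F=2\cos\theta_i\cdot G$, where $G$ is a polynomial in the neighboring field variables. Let $\gamma$ be the largest modulus of its coefficients, so that $\|G\|_1\ge\gamma$. On the whole patch $|F|\le C\gamma$. When the interaction phases are at most $\zeta$, we have $|F-2\cos\theta_i\cdot G|\le C\zeta\gamma$. For each such value of these phases, the integral of $|F|(\cos2\theta_i-1/5)$ over the field variables of the patch is at least
\[
\Big[\frac4\pi\Big(\frac13-\frac15\Big)-C\zeta\Big]\gamma .
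\]
For small $\zeta$, the conditional $P_1$-mean of $\psi_i$ is therefore at least a constant $c_0>0$, whatever the outside variables are. Revealing the patches one at a time, Azuma's inequality gives the first bound. Under Haar measure the $\psi_i$ are independent with negative means, which gives the second. $\hfill\blacksquare$

The set $\mathcal Y=\{\Psi\ge\kappa L\}$ thus has $|\mathcal Y|\le e^{-cL}$ and $\int_{\mathcal Y}|F|\ge\|F\|_1/2$. By Cauchy--Schwarz, $\int_{\mathcal Y}|F|\le\sqrt{N|\mathcal Y|}$, and $\int_{\mathcal Y}|F|\le K(w)$ whenever $w\ge|\mathcal Y|$. This proves Theorem 3(a).

The next lemma says that recurrences do not produce further recurrences, even at resonant times. In it, $h$ is the original Gaussian vector.

\textbf{Lemma 3.} Fix $r\ge1$. Suppose that $t\in\mathbb R^r$ has $|n\cdot t|\ge L$ for all nonzero $n\in\mathbb Z^r$ with $|n|_\infty\le2L^2$. Suppose also that $|t'|\ge L$ and $|t'\pm t_a|\ge1$ for every $a$. Then, for arbitrary shifts $\phi^a,\phi'\in\T$,
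\begin{equation}
\E\Big[\one\{\Psi(t'h+\phi')\ge\kappa L\}\prod_{a=1}^r|F(t_ah+\phi^a)|\Big]\le2e^{-cL}\|F\|_1^r .
\end{equation}

\textit{Proof.} As a function of one coupling $h_A$, each factor is proportional to a series \eqref{coef} in $t_ah_A$. Truncating these series at $|n|\le L^2$ costs $O(L^{-2})$. By the hypothesis on $t$, the Gaussian mean of their product is $1+O(L^{-2})$, whatever the other arguments are. We can thus replace the angles $(t_ah_A)_{a\le r}$ by independent uniform angles, one $A$ at a time. Since $M\le\Delta L$, the mean of the product of moduli is at most $2\|F\|_1^r$.

Now weight the law of $h$ by this product, and condition on all couplings except the field $h_i$. The conditional mean of $\cos2(t'h_i+\phi_i')$ is at most
\[
(1+o(1))\sum_{|n|_\infty\le L^2}e^{-2(n\cdot t+t')^2}\prod_a\frac1{|4n_a^2-1|}+o(1).
\]
At most one $n$ has $|n\cdot t+t'|<L/2$, and it is nonzero. The other terms sum to $o(1)$. If this $n$ is a signed unit vector, its term is at most $e^{-2}/3$. Otherwise its term is at most $1/9$. The conditional mean is therefore below $1/5$.

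The factors $\omega$ involve no fields. Condition on all couplings except the fields in $\Lambda$, and reveal these one at a time. The partial sums of $\Psi(t'h+\phi')$ form a supermartingale with bounded increments. Azuma's inequality completes the proof. $\hfill\blacksquare$

Take $r=1$, $t'=t_1+u$ with $t_1$ large, and average over a uniform $\phi^1=\phi'$. This gives
\begin{equation}\label{isol}
\E\,P_1\big(\Psi(\theta+uh)\ge\kappa L\big)\le2e^{-cL},\qquad|u|\ge1 .
\end{equation}

We will often apply these bounds to whole time intervals. When $\max_A|h_A|\le L$, a time at which $\Psi\ge2\kappa L$ has a nearby point, in a net of mesh $L^{-2}$, at which $\Psi\ge\kappa L$. A union bound over a time interval of length $Q^C$ is harmless, because $Q^Ce^{-cL}$ is exponentially small.

\subsection{Blocks of time}

Set $B=Q^3$ and $D=Q^2$. As in (T2), we may take
\[
h=h^0+\xi/B,\qquad E=E^0+\xi_0/B,
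\]
where $(h^0,E^0)$ has the original law and $\xi_0$ is one more independent smoothing variable.

For $\theta\in\T$, let $\mathcal J(\theta)=\{s\in[0,Q]:\Psi(\theta+sh^0)\ge2\kappa L\}$. Let $\mathcal G$ be the set of $\theta$ for which $\mathcal J(\theta)$ is nonempty, has diameter at most $2$, and lies in $[1,Q-1]$. Define
\[
g_\theta(s)=F(\theta+sh^0)\,\one\{\theta\in\mathcal G,\ s\in\mathcal J(\theta)\}.
\]
With high probability over $h^0$, we have $\max_A|h_A^0|\le L$ and
\begin{equation}\label{clean}
|\mathcal G|\le e^{-cL},\qquad\iint_0^Q|F(\theta+sh^0)-g_\theta(s)|\,\dd s\,\dd\theta\le5\|F\|_1 .
\end{equation}
The first bound follows from Lemma 2. In the second, the times $s\notin[2,Q-2]$ contribute at most $4\|F\|_1$. At any other $s$, put $\theta^*=\theta+sh^0$. The integrand vanishes unless $\Psi(\theta^*)<2\kappa L$, or $\Psi(\theta^*+uh^0)\ge2\kappa L$ for some $1\le|u|\le Q$. These cases contribute an exponentially small multiple of $\|F\|_1$, by Lemma 2, Eq.~\eqref{isol} and Markov's inequality.

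Put
\[
W(\theta)=\frac1Q\int g_\theta(s)e^{-iE^0s}\,\dd s,\qquad a_0=\|W\|_1 .
\]
By Eqs.~\eqref{lip} and \eqref{clean}, with high probability
\begin{equation}\label{aa}
|a(h,E)-a_0|\le C\|F\|_1/Q .
\end{equation}

\subsection{Lower bound on the scale}

In the notation of (T4), $|\partial_AF|\le p$ and $|F|\ge p|\cos(\theta_A-\phi)|$. Hence $|\partial_AF/F|^{3/2}$ has bounded $P_1$-mean. By Jensen's inequality,
\[
\E\|h^0\cdot\nabla F\|_1\le\lambda\int\Big(\sum_A|\partial_AF|^{3/2}\Big)^{2/3}\dd\theta\le CL^{2/3}\|F\|_1 .
\]
So $\|h^0\cdot\nabla F\|_1\le L^{0.68}\|F\|_1$ with high probability.

Use the norm $Q^{-1}\iint|\cdot|\,\dd s\,\dd\theta$. By Eq.~\eqref{clean}, $g$ has norm $(1-o(1))\|F\|_1$. A translation in $s$ by $|u|\le1$ changes it by at most $(|u|L^{0.68}+C/Q)\|F\|_1$. Convolution with the Fej\'er kernel on $\mathbb R$ of bandwidth $\Omega=L^{0.7}$ therefore changes it by $o(\|F\|_1)$.

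Consider the entire function with values in $L^1(\T)$ given by
\[
\Phi(z)(\theta)=\frac1Q\int g_\theta(s)e^{-iz[s-\min\mathcal J(\theta)]}\,\dd s
\]
for $\theta\in\mathcal G$, and by zero otherwise. It satisfies $\|\Phi(z)\|_1\le e^{2|\mathrm{Im}z|}\|F\|_1$ and $\|\Phi(E^0)\|_1=a_0$. Bound the convolved function by Fourier inversion, and integrate it over the support of $g_\theta$, which has measure at most $2$. This gives
\[
(1-o(1))\|F\|_1\le\frac1\pi\int_{-\Omega}^\Omega\|\Phi(x)\|_1\,\dd x .
\]
So $\|\Phi(x_1)\|_1\ge\|F\|_1/L$ at some real $|x_1|\le\Omega$. Apply a norming functional at $x_1$ and divide by $\|F\|_1$. We obtain a scalar entire function $\varphi$ with $|\varphi(z)|\le e^{2|\mathrm{Im}z|}$ and $|\varphi(x_1)|\ge1/L$.

Cartan's estimate \cite{Levin} states the following. Suppose $|\varphi/\varphi(x_1)|\le e^Y$ on $|z-x_1|\le2eR$, and let $0<\delta<1$. Then $\ln|\varphi/\varphi(x_1)|\ge-[2+\ln(3e/2\delta)]Y$ on $|z-x_1|\le R$, outside discs whose radii sum to at most $4\delta R$. Take $R=2\Omega$, $\delta=1/L$ and $Y=O(\Omega)$. Since $E^0$ is Gaussian with variance of order $L$, with high probability
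\begin{equation}\label{alow}
a_0\ge e^{-C\Omega\ln L}\|F\|_1\ge2e^{-L^{3/4}}\|F\|_1 .
\end{equation}

Together with Eq.~\eqref{aa}, this proves the lower bound in Theorem 3(b) and shows that $a(h,E)/a_0\to1$ in probability. The upper bound is immediate from Eq.~\eqref{adef}. From now on we restrict $(h^0,E^0)$ to the event on which $\max_A|h^0_A|\le L$ and Eqs.~\eqref{clean} and \eqref{alow} hold. Errors of size $L^C\|F\|_1/Q$ are then $o(a_0)$.

\subsection{The remainder as a sum over blocks}

For integers $B<m\le N^2$, put $\theta^m=mQh+y^m$. The coordinates of the $y^m$ are independent auxiliary variables whose density is the Fej\'er kernel of degree $D$.

Call $(m_1,\dots,m_k)$ \textit{free} if $|n\cdot m|>B$ for every nonzero integer vector with $|n|_\infty\le D$. For a free tuple, all nontrivial Fourier coefficients of the law of $(\theta^{m_a})_a$ vanish, conditionally on $(h^0,E^0)$. These points are thus exactly independent and uniform. Every single index is free.

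We claim that
\begin{equation}\label{blocks}
\pi\Nt(E)=-\mathrm{Im}\sum_{B<m\le N^2}\frac{W(\theta^m)}{m}e^{-iEQm}+o(a_0)\quad\text{in probability}.
\end{equation}
In Eq.~\eqref{trace}, the times beyond the last block contribute mean square $O(1/N)$, by Plancherel's identity and (T1). With high probability, no $t\in[L,(B+1)Q]$ has $\Psi(th)\ge2\kappa L$. By (T1) and Lemma 2, the other times in this interval contribute $O(Le^{-cL}\|F\|_1)$ in mean.

For $t=mQ+s$ with $0\le s<Q$, condition on $\xi$ and $y^m$. Both $th$ and $\theta^m+sh^0$ are then translates of $th^0$. By (T1) and Eq.~\eqref{lip},
\[
\E|Z(t)-F(\theta^m+sh^0)|\le2\|F\|_1\sum_A\E|y^m_A-s\xi_A/B|\le\|F\|_1/Q .
\]
Next replace $F(\theta^m+sh^0)$ by $g_{\theta^m}(s)$, using Eq.~\eqref{clean}. Finally replace $1/t$ by $1/mQ$ and $e^{-iEs}$ by $e^{-iE^0s}$. The mean error in block $m$ is $O(\|F\|_1/mQ)$. Summing over $m$ proves Eq.~\eqref{blocks}.

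\subsection{Poisson limit of the large terms}

Let $Y_m=|W(\theta^m)|/(ma_0)$. Recall that $W$ is supported in $\mathcal G$ and bounded by $N$. For fixed $x>0$, conditionally on $(h^0,E^0)$,
\begin{equation}\label{intens}
\sum_m\mathbb P(Y_m\ge x)=\int\frac{|W|}{xa_0}\,\dd\theta+O(B|\mathcal G|)=\frac1x+o(1).
\end{equation}

Consider $k$-tuples of distinct indices with all $Y_m\ge x$. For free tuples the probabilities factorize. A tuple that is not free contains a maximal free subtuple $(m_1,\dots,m_r)$, with $1\le r<k$. Given this subtuple, each remaining index has at most $Q^C$ possible values. Since $\mathbb P(Y_m\ge x)\le|\mathcal G|$, the sum of the \textit{factorized} probabilities over nonfree tuples tends to zero.

The sum of their true probabilities also tends to zero. Let $m'$ be one of the remaining indices. By Eq.~\eqref{alow},
\[
\one\{Y_{m_a}\ge x\}\le\frac{e^{L^{3/4}}}{xm_aQ\|F\|_1}\int_0^Q|F(\theta^{m_a}+s_ah^0)|\,\dd s_a .
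\]
Also, $Y_{m'}\ge x$ requires $\Psi(\theta^{m'}+s'h^0)\ge\kappa L$ at a point $s'$ of a net in $[1,Q-1]$. Condition on $\xi$ and all $y^m$, and apply Lemma 3 to $h^0$ with $t_a=m_aQ+s_a$ and $t'=m'Q+s'$. Its hypotheses hold because the subtuple is free and the blocks are distinct. Since $\sum_m1/m=O(L)$, the expected number of nonfree tuples is at most $Q^Ce^{-cL}$.

The factorial moments therefore converge to the Poisson ones. By Eq.~\eqref{intens}, the points $Y_m\ge x$ converge to a Poisson process of intensity $\dd y/y^2$ on $[x,\infty)$. With high probability their indices form a free tuple.

The values $W(\theta^m)$ do not depend on $\xi_0$. For a free tuple, averaging over $\xi_0$ kills every nontrivial mixed moment, of degree at most $D$, of the phases $e^{-iEQm_a}$. The phases of the large terms in Eq.~\eqref{blocks} are thus asymptotically independent and uniform, and independent of their moduli.

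\subsection{The small terms}

Call $m$ \textit{crowded} if $\theta^{m'}\in\mathcal G$ for some $m'\ne m$ with $|m-m'|\le B$. By Lemma 3 with $r=1$, applied as above, the sum of the $Y_m$ over crowded indices has mean at most $Q^Ce^{-cL}$.

The remaining nonzero terms of Eq.~\eqref{blocks} have indices more than $B$ apart, so they are orthogonal as functions of $\xi_0$. After division by $a_0$, the sum of those with $Y_m<x$ has mean square at most
\[
\int\sum_{m>|W|/xa_0}\frac{|W|^2}{m^2a_0^2}\,\dd\theta\le2x\int\frac{|W|}{a_0}\,\dd\theta=2x .
\]

Let $L\to\infty$ and then $x\to0$. The characteristic function of $\pi\Nt(E)/a_0$ converges to
\begin{equation}
\exp\Big(-\int_0^\infty\frac{\dd y}{y^2}\int_0^{2\pi}\frac{\dd\phi}{2\pi}\,[1-\cos(uy\sin\phi)]\Big)=e^{-|u|}.
\end{equation}
This is the standard Cauchy law. Since $a(h,E)/a_0\to1$, Theorem 3(b) follows. $\hfill\blacksquare$

\twocolumngrid

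\end{document}
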